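# A Sharp Convexity Threshold for Robust Regret Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust regret synthesis for an uncertain, discrete-time, linear time-invariant (LTI) plant is a $\mu$-synthesis problem, usually approached by DK-iteration. This paper asks at which regret levels the problem is actually convex. We assume the usual $H_\infty$ rank conditions on the unit circle and a positive definite regret bound. We define a *masking gain* that does not depend on the controller and tends to zero with the size of the uncertainty. For one full LTI block and masking gain below one, a linear fractional change of the $D$-scale gives an exact frequency-domain linear matrix inequality (LMI). It is jointly affine in the Youla parameter, the new scaling and a transformed regret level. Now suppose the uncertainty is an actuator error of relative size $\rho$ that the disturbance can reproduce, and the cost includes the control energy. Then the Youla parameters with robust competitive ratio $\gamma_J$ form a convex set whenever $\rho\gamma_J\le 1$. The constant is sharp: for every larger value of $\rho\gamma_J$, there is a one-state plant with feedthrough for which this set is disconnected.

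## I. Introduction

This paper concerns robust regret controllers for uncertain LTI plants. Such a controller keeps its cost below $\gamma_d^2\|d\|_2^2+\gamma_J^2J^o(d)$ for each disturbance $d$ and each model in an uncertainty set. Here $J^o$ is the optimal non-causal cost on the nominal model. The choices $\gamma_J=0$, $\gamma_J=1$ and $\gamma_d=0$ give robust versions of $H_\infty$ control [2], additive regret [3] and competitive ratio [4], [5].

Two lines of earlier work are closest to ours. The first begins with Liu and Seiler [1], who formulated this problem and reduced it to $\mu$-synthesis. They traced the robust Pareto front in the $(\gamma_d,\gamma_J)$-plane by DK-iteration, and later treated an uncertainty-dependent baseline [6]. DK-iteration can stop at a non-optimal point [7], so it cannot show that a regret level is unachievable. Other iterative robust design methods [8], [9] also lack a guarantee of global optimality. The second line identifies robust synthesis problems that can be solved exactly. These include rank-one uncertainty [10], plants with no uncertainty in the control channel [11], and full-information problems with constant scalings [12]. They also include two-block problems where uncertainty and performance have the same form [13]. Each case relies on a special algebraic structure.

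We ask instead *where in the $(\gamma_d,\gamma_J)$-plane* robust regret synthesis is convex. Our main contribution is an explicit region of exact convexity for multivariable output-feedback plants that satisfy standard rank conditions. The region is defined by an inequality (Section III-A), and it contains any given level once the uncertainty is small enough. In its interior, the controller, the frequency-dependent scaling and the regret level can be optimized together in one convex program. Starting from an achievable level there, finite semidefinite programs (SDPs) bound the global optimum from both sides (Section III-B). Convexity in the controller extends to structured uncertainty (Section III-C).

The non-causal baseline gives the region a simple form for actuator uncertainty. The baseline can cancel an actuator error by spending exactly the energy of that error. This leads to the plant-independent condition $\rho\gamma_J\le1$ for the competitive ratio (Section III-D). Section IV shows that the constant $1$ cannot be increased, even if the controller is reparameterized.

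The idea of writing robust frequency-domain constraints in terms of the nominal closed loop is familiar in single-loop design [14], [15]. To our knowledge, the joint convexification of controller and scaling, and the sharp threshold, are new.

The scope of the results has two limits. Our condition is sharp over all plants but need not be necessary for a given plant, so it does not subsume [10]–[13]. The rank conditions allow state feedback with a disturbance on every state, but they exclude the full-information measurement $y=(x,d)$.

## II. Robust Regret Control

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the largest singular value of a matrix. The superscripts $*$ and $\dagger$ denote the conjugate transpose and the pseudoinverse. $RL_\infty$ is the set of real-rational matrices with no poles on the unit circle, and $RH_\infty$ is the causal, stable subset. Both carry the peak norm $\|\cdot\|_\infty$.

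Transfer functions in an inequality are evaluated at $z=e^{j\theta}$. The inequality is required at every $\theta$ unless a frequency has been fixed. A cosine polynomial of degree at most $n$ has the form $\sum_{i=0}^n a_i\cos i\theta$ with real $a_i$. Finally,
$$F_U(X,\Delta):=X_{22}+X_{21}\Delta(I-X_{11}\Delta)^{-1}X_{12}.$$

### B. Problem Formulation

The plant $P$ is a real, finite-dimensional LTI system with $n_x$ states. Its inputs are $(w,d,u)$ and its outputs are $(v,e,y)$. We use the state-matrix names of [1] but allow all feedthrough terms. The loops are closed by $u=Ky$ and $w=\Delta v$, where
$$\Delta\in\mathbf\Delta:=\{\Delta\in RH_\infty:\|\Delta\|_\infty\le1\}.$$
The following assumptions are standard in $H_\infty$ control.

**(A1)** $(A,B_u)$ is stabilizable and $(C_y,A)$ is detectable.

**(A2)** On the unit circle, $\begin{bmatrix}A-zI&B_u\\C_e&D_{eu}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-zI&B_d\\C_y&D_{yd}\end{bmatrix}$ has full row rank.

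By the Youla parameterization [2, Ch. 12], stabilizing controllers give closed loops from $(w,d)$ to $(v,e)$ of the form
$$M=T_1+\begin{bmatrix}T_{2v}\\T_{2e}\end{bmatrix}Q\begin{bmatrix}T_{3w}&T_{3d}\end{bmatrix},\qquad Q\in RH_\infty. \tag{1}$$
All factors are in $RH_\infty$. They satisfy $T_{2v}=P_{vu}M_r$, $T_{2e}=P_{eu}M_r$, $T_{3w}=M_lP_{yw}$ and $T_{3d}=M_lP_{yd}$, where $M_r$ and $M_l$ are coprime denominators of $P_{yu}$. Assumption (A2) says that $T_{2e}$ has full column rank and $T_{3d}$ has full row rank on the circle.

The optimal non-causal cost is $J^o(d)=\frac1{2\pi}\int\hat d^*N\hat d\,d\theta$, where $\hat d$ is the Fourier transform of $d$ and $N\in RL_\infty$. The baseline minimizes the cost separately at each frequency [1], [16]. Thus, at all but finitely many frequencies, each vector $d$ satisfies
$$d^*Nd=\min_u\|P_{ed}d+P_{eu}u\|^2. \tag{2}$$
Given a level $\gamma=(\gamma_d,\gamma_J)$, define $W:=\gamma_d^2I+\gamma_J^2N$. Our last assumption is automatic when $\gamma_d>0$.

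**(A3)** $W\succ0$.

There is then a spectral factor $F$ with $W=F^*F$ and $F,F^{-1}\in RH_\infty$.

**Definition 1.** A parameter $Q$ achieves robust $\gamma$-regret if, for each $\Delta\in\mathbf\Delta$, the loop is well-posed and stable and $\|F_U(M,\Delta)F^{-1}\|_\infty<1$. The set of these parameters is denoted $\mathcal Q(\gamma)$.

This is the norm condition in [1, Thm. 3]. It implies the time-domain regret bound. Conversely, the time-domain bound implies the norm condition at each larger multiple of $\gamma$. The two forms therefore have the same Pareto front. As in [1], a competitive ratio $\gamma_J$ means a ratio $\gamma_J^2$ of costs.

### C. Analysis Conditions

We use two standard tests. Call a set $\mathbf\Delta'\subset RH_\infty$ *star-shaped* if it is closed under multiplication by scalars in $[0,1]$.

**Lemma 1.** Let $\mathbf\Delta'$ be star-shaped. Then $Q$ achieves robust $\gamma$-regret over $\mathbf\Delta'$ if and only if, for each $\theta$ and $\Delta\in\mathbf\Delta'$,
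$$\|e\|<\|Fd\|\quad\text{whenever}\quad\begin{bmatrix}v\\e\end{bmatrix}=M\begin{bmatrix}w\\d\end{bmatrix},\quad w=\Delta v,\quad (w,d)\ne0. \tag{3}$$

*Proof.* If $I-M_{11}\Delta$ is nonsingular, then (3) is the norm bound at frequency $\theta$. This gives necessity. Conversely, (3) with $d=0$ shows that $\det(I-\lambda M_{11}\Delta)$ has no zeros on the circle for $\lambda\in[0,1]$. By the argument principle it has none in $|z|\ge1$, including $z=\infty$. Hence the loop is well-posed and stable. ∎

**Lemma 2.**

(a) Let $X\in RL_\infty$. The matrix $I-X_{11}\Delta$ is nonsingular and $\|F_U(X,\Delta)\|<1$, for all $\theta$ and all complex matrices with $\|\Delta\|\le1$, if and only if some positive function $\tau(\theta)$ satisfies
$$X^*\operatorname{diag}(\tau I,I)X\prec\operatorname{diag}(\tau I,I).$$

(b) $Q\in\mathcal Q(\gamma)$ if and only if some positive function $\tau(\theta)$ satisfies
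$$M^*\operatorname{diag}(\tau I,I)\,M\prec\operatorname{diag}(\tau I,W). \tag{4}$$

In both cases $\tau$ can be taken to be a cosine polynomial.

*Proof.* The equivalences express the exactness of $D$-scaling for two full blocks [17]; see Lemma 6 and Theorem 4 of [1], with $\tau=D^2$. Both inequalities are strict and affine in $\tau$. A partition of unity therefore gives a continuous solution. The data are real-rational, so averaging $\tau(\theta)$ and $\tau(-\theta)$ gives an even solution. A sufficiently close uniform approximation by a cosine polynomial is again a solution. ∎

Strictness of (4) and compactness of the circle show that $\mathcal Q(\gamma)$ is open and that
$$\mathcal Q(\gamma)=\bigcup_{0<\alpha<1}\mathcal Q(\alpha\gamma). \tag{5}$$
If $D_{yu}\ne0$, a nowhere dense set of parameters does not correspond to proper controllers. We keep these parameters in $\mathcal Q(\gamma)$. By openness, this does not change the achievable levels.

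## III. Convex Robust Regret Synthesis

### A. The Masking Gain

Choose any $L,R\in RL_\infty$ such that
$$T_{2v}=LT_{2e},\qquad T_{3w}=T_{3d}R. \tag{6}$$
By (A2), one choice is $L=T_{2v}T_{2e}^\dagger$ and $R=T_{3d}^\dagger T_{3w}$. Equations (1) and (6) give
$$\begin{bmatrix}I&-L\\0&I\end{bmatrix}M\begin{bmatrix}I&0\\-R&I\end{bmatrix}=\begin{bmatrix}Z&U\\V&T\end{bmatrix},$$
where $Z$, $U$ and $V$ do not depend on $Q$. The remaining block $T=T_{1,ed}+T_{2e}QT_{3d}$ is the nominal closed loop. With $\tilde d:=d+Rw$, the equations for $M$ become
$$v=Zw+U\tilde d+Le,\qquad e=Vw+T\tilde d. \tag{7}$$

If $\tilde d=0$, then the signal that drives $Q$ vanishes. The disturbance has hidden the model error from the controller. Closing $w=\Delta v$ in this case gives $d=-\Omega_\Delta e$, where
$$\Omega_\Delta:=R\Delta(I-Z\Delta)^{-1}L.$$
The next definition compares the regret allowance $\|Fd\|$ of this masking disturbance with the error $\|e\|$.

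**Definition 2.** If $\|Z\|_\infty<1$, the masking gain is
$$\kappa(\gamma):=\max_\theta\max_{\|\Delta\|\le1}\|F\Omega_\Delta\|,$$
where $\Delta$ ranges over complex matrices. Otherwise $\kappa(\gamma):=\infty$.

The gain does not depend on the controller, and $\kappa(\alpha\gamma)=\alpha\kappa(\gamma)$. Scaling the uncertainty by $\rho$ replaces $(Z,L)$ by $(\rho Z,\rho L)$. For $\rho\|Z\|_\infty<1$, the new gain is at most
$$\frac{\rho\,\|FR\|_\infty\|L\|_\infty}{1-\rho\|Z\|_\infty}.$$
Thus $\kappa(\gamma)<1$ for all sufficiently small uncertainty.

Apply Lemma 2(a) to $X=\begin{bmatrix}Z&L\\FR&0\end{bmatrix}$, and call the scaling $c$. Schur complements and a change of sign show that $\kappa(\gamma)<1$ if and only if some positive cosine polynomial $c$ satisfies
$$\Gamma:=\begin{bmatrix}cI-R^*WR&-Z^*\\-Z&c^{-1}I-LL^*\end{bmatrix}\succ0. \tag{8}$$
The function $c$ is computed once, from the affine inequality in Lemma 2(a).

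### B. Output Feedback Control Design

The Schur complement form of (4) is affine in $Q$, but it contains both $\tau$ and $\tau^{-1}$. This is the source of the non-convexity. We replace $\tau$ by
$$s:=\frac{\tau}{\tau+c}\in(0,1).$$
The point of this substitution is that the following matrix is affine in $s$:
$$\Sigma(s):=\begin{bmatrix}(\tau+c)I&0\\0&(\tau^{-1}+c^{-1})I\end{bmatrix}^{-1}=\begin{bmatrix}c^{-1}(1-s)I&0\\0&cs\,I\end{bmatrix}. \tag{9}$$
The next lemma exchanges $\Sigma^{-1}$ for $\Sigma$.

**Lemma 3.** Let $\Sigma\succ0$, $\Gamma\succ0$ and $\Pi=\Pi^*$. Then
$$\begin{bmatrix}\Pi&\Psi^*\\\Psi&\Sigma^{-1}-\Gamma\end{bmatrix}\succ0\iff\begin{bmatrix}\Pi&0\\0&-\Sigma\end{bmatrix}+\begin{bmatrix}\Psi^*\\I\end{bmatrix}\Gamma^{-1}\begin{bmatrix}\Psi&I\end{bmatrix}\succ0.$$

*Proof.* The lower right blocks are $\Sigma^{-1}-\Gamma$ and $\Gamma^{-1}-\Sigma$. One is positive definite if and only if the other is. In that case the matrix inversion lemma gives
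$$\Gamma^{-1}(\Gamma^{-1}-\Sigma)^{-1}\Gamma^{-1}=\Gamma^{-1}+(\Sigma^{-1}-\Gamma)^{-1}.$$
Both Schur complements therefore equal $\Pi-\Psi^*(\Sigma^{-1}-\Gamma)^{-1}\Psi$. ∎

Fix a reference level $\gamma$ with $\kappa(\gamma)<1$. We optimize over the levels $\alpha\gamma$ with $0<\alpha<1$, using the variable $\nu:=1/(1-\alpha^2)$. The matrices $W$, $F$ and $\Gamma$ always refer to the reference level. Define
$$\Pi(Q,\nu):=\begin{bmatrix}W&T^*&F^*\\T&I&0\\F&0&\nu I\end{bmatrix},\qquad\Psi:=\begin{bmatrix}-R^*W&V^*&-R^*F^*\\U&-L&0\end{bmatrix}.$$
The synthesis condition is
$$\mathcal L(Q,s,\nu):=\begin{bmatrix}\Pi(Q,\nu)&0\\0&-\Sigma(s)\end{bmatrix}+\begin{bmatrix}\Psi^*\\I\end{bmatrix}\Gamma^{-1}\begin{bmatrix}\Psi&I\end{bmatrix}\succ0,\qquad0<s<1. \tag{10}$$
It is jointly affine in $Q\in RH_\infty$, the continuous even function $s$, and the scalar $\nu$. Our main result is that it is exact.

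**Theorem 1.** Assume (A1)–(A3).

(a) Suppose $\kappa(\gamma)<1$. Let $0<\alpha<1$ and $\nu=1/(1-\alpha^2)$. Then $Q\in\mathcal Q(\alpha\gamma)$ if and only if (10) holds for some continuous even $s$. Moreover, every solution of (10) has $\nu>1$.

(b) If $\kappa(\gamma)\le1$, then $\mathcal Q(\gamma)$ is convex.

*Proof.* Apply a Schur complement to (4) at level $\alpha\gamma$. That inequality holds if and only if
$$\tau\|w\|^2+\alpha^2\|Fd\|^2+\tau^{-1}\|\hat v\|^2+\|\hat e\|^2+2\operatorname{Re}(\hat v^*v+\hat e^*e) \tag{11}$$
is positive definite in $(w,d,\hat v,\hat e)$. Here $(v,e)$ is the output of $M$. Next, note that
$$\alpha^2\|Fd\|^2=\min_h\left[\|Fd\|^2+2\operatorname{Re}(h^*Fd)+\nu\|h\|^2\right]. \tag{12}$$
We may thus replace $\alpha^2\|Fd\|^2$ in (11) by the bracket and treat $h$ as another free variable.

Now make the invertible substitution $d=\tilde d-Rw$ and $\hat e=\tilde e-L^*\hat v$. By (7),
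$$\hat v^*v+\hat e^*e=\hat v^*(Zw+U\tilde d)+\tilde e^*(Vw+T\tilde d).$$
Order the variables as $(\tilde d,\tilde e,h)$ followed by $(w,\hat v)$. The form then has upper left block $\Pi(Q,\nu)$ and lower left block $\Psi$. By (8) and (9), its lower right block is
$$\begin{bmatrix}\tau I+R^*WR&Z^*\\Z&\tau^{-1}I+LL^*\end{bmatrix}=\Sigma(s)^{-1}-\Gamma.$$
Lemma 3 shows that the form is positive definite if and only if $\mathcal L\succ0$. The map $\tau\mapsto s$ is a bijection from positive continuous even functions to continuous even functions with values in $(0,1)$. Lemma 2(b) now gives the equivalence in (a). For any real $\nu$, the same algebra shows that (10) makes the bracket in (12) positive definite in $(d,h)$. This forces $\nu>1$.

For (b), fix $0<\alpha<1$. The reference level $\sqrt\alpha\,\gamma$ has masking gain below one. Apply (a) to this reference with the factor $\sqrt\alpha$. It shows that $\mathcal Q(\alpha\gamma)$ is a projection of a convex set, and hence convex. By (5), $\mathcal Q(\gamma)$ is an increasing union of convex sets. ∎

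Suppose that $\mathcal Q(\gamma)$ is nonempty, and let
$$\alpha_*:=\inf\{\alpha>0:\mathcal Q(\alpha\gamma)\ne\emptyset\}.$$
Then $\alpha_*<1$ by (5), and $\alpha_*\gamma$ is the optimal robust level on the ray through $\gamma$. It is found by minimizing $\nu$ subject to (10). No bisection is needed.

To obtain a finite problem, take $Q=\sum_{i=0}^nQ_iz^{-i}$ and let $s$ be a cosine polynomial of degree at most $n$. All coefficients in (10) lie in $RL_\infty$. The Kalman–Yakubovich–Popov lemma [18] therefore converts the restricted problem to an SDP without frequency gridding. Let $\nu_n$ be its infimum, and set $\alpha_n^2:=1-1/\nu_n$.

**Theorem 2.** Assume (A1)–(A3), $\kappa(\gamma)<1$ and $\mathcal Q(\gamma)\ne\emptyset$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, the SDP is feasible and
$$\alpha_n^2-\frac{C}{(n+2)^2}\ \le\ \alpha_*^2\ \le\ \alpha_n^2.$$
Both constants are explicit in terms of the problem data and any one solution of (10).

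The proof and the constants are given in Appendix A. The lower bound applies to LTI controllers of every order. In summary, the design has three steps:

1. Form $F$, $L$ and $R$ at the reference level, and find $c$ satisfying (8).
2. Minimize $\nu$ subject to (10), with $Q$ and $s$ of degree at most $n$.
3. Recover the controller from $Q$. Its order is at most $n_x+n\,n_y$, where $n_y$ is the number of measurements.

### C. Structured Uncertainty

Scalings are in general conservative for real or block-structured uncertainty. However, convexity of the exact feasible set does not rely on scalings.

**Theorem 3.** Assume (A1)–(A3), and let $\mathbf\Delta'\subset RH_\infty$ be star-shaped. Suppose $I-Z\Delta$ is nonsingular and $\|F\Omega_\Delta\|<1$ for each $\theta$ and $\Delta\in\mathbf\Delta'$. Then the parameters that achieve robust $\gamma$-regret over $\mathbf\Delta'$ form a convex set.

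*Proof.* By Lemma 1, it suffices to show that (3) is a convex constraint for fixed $\theta$ and $\Delta$. Set $\hat\Delta:=\Delta(I-Z\Delta)^{-1}$. By (7), $w=\Delta v$ is equivalent to $w=\hat\Delta(U\tilde d+Le)$. The solutions of the loop equations are thus in linear bijection with the pairs $(\tilde d,e)$ that satisfy
$$(I-V\hat\Delta L)e=(T+V\hat\Delta U)\tilde d. \tag{13}$$
For these pairs, $d=(I-R\hat\Delta U)\tilde d-\Omega_\Delta e$. Hence $\|e\|^2-\|Fd\|^2$ is convex in $e$ for fixed $\tilde d$, because its quadratic part is $I-\Omega_\Delta^*W\Omega_\Delta\succ0$.

If $I-V\hat\Delta L$ is singular, take $\tilde d=0$ and a nonzero $e$ in its kernel. This violates (3) for every $Q$, so the feasible set is empty. Otherwise, (13) makes $e$ an affine function of $Q$ for each $\tilde d\ne0$. Condition (3) is then an intersection of convex constraints. ∎

The hypothesis on $\mathbf\Delta'$ holds for every star-shaped subset of $\mathbf\Delta$ when $\kappa(\gamma)<1$. Testing membership in the convex set may still require a difficult $\mu$ computation.

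### D. Actuator Uncertainty

Consider a plant whose actuators deliver $(I+\rho\Delta)u$ and whose cost is $\|e_1\|_2^2+\|u\|_2^2$:
$$\begin{bmatrix}e_1\\y\end{bmatrix}=G_u(u+w)+G_dd,\qquad e=\begin{bmatrix}e_1\\u\end{bmatrix},\qquad v=\rho u. \tag{14}$$
We call the uncertainty *matched* if $G_u=G_dE$ for some $E\in RL_\infty$. This means that the disturbance can reproduce any actuator error. Define
$$\bar\kappa:=\rho\sqrt{\gamma_J^2+\gamma_d^2\|E\|_\infty^2}.$$

**Theorem 4.** Assume that (14) is matched and satisfies (A1)–(A3).

(a) If $\bar\kappa\le1$, then $\mathcal Q(\gamma)$ is convex. In particular, $\mathcal Q(0,\gamma_J)$ is convex if $\rho\gamma_J\le1$.

(b) Suppose $\bar\kappa<1/2$ and $\gamma$ is achievable on the nominal plant, i.e. $T^*T\prec W$ for some $Q$. Then Theorem 2 applies with reference level $\gamma/(1-\bar\kappa)$.

*Proof.* The closed loop satisfies $e=T(d+Ew)$ and $v=\rho\,[\,0\ \ I\,]e$. Hence (6) holds with $R=E$ and $L=\rho\,[\,0\ \ I\,]$, and $Z$, $U$, $V$ are zero. In (2), take $d=Ew$ and try $u=-w$. This gives $e_1=0$, so $E^*NE\preceq I$. The bound extends to all frequencies by continuity. Therefore
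$$\kappa(\gamma)\le\rho\|FE\|_\infty\le\bar\kappa, \tag{15}$$
and (a) follows from Theorem 1.

For (b), use the nominal design and consider a nonzero solution of the loop equations. It has $d+Ew\ne0$, since otherwise $e$, $w$ and $d$ would vanish in turn. Also $\|w\|\le\rho\|e\|$. Thus
$$\|e\|<\|F(d+Ew)\|\le\|Fd\|+\bar\kappa\|e\|.$$
By Lemma 1, the level $\gamma/(1-\bar\kappa)$ is robustly achievable. Its masking gain is at most $\bar\kappa/(1-\bar\kappa)<1$. ∎

Suppose $N\succ0$, and let $\gamma_C$ be the optimal nominal competitive ratio. Part (b) shows that the convex program gives the globally optimal robust competitive ratio whenever $\rho<1/(2\gamma_C)$. This can be checked from the nominal design alone.

## IV. Examples

This section gives two analytical examples. The first illustrates the size of the convex region, and the second shows that the threshold is sharp.

### A. State Feedback

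Let $(A,B)$ be stabilizable, and consider
$$x_{t+1}=Ax_t+B(u_t+w_t)+d_t,\qquad y=x,\qquad e=(x,u),\qquad v=\rho u.$$
This plant satisfies (A1) and (A2) and is matched with $E=B$. Equation (2) gives
$$N=\left[(zI-A)(zI-A)^*+BB^\top\right]^{-1}\succ0.$$
The robust regret problem is therefore convex at all nonzero levels in the ellipse
$$\gamma_J^2+\|B\|^2\gamma_d^2\le\rho^{-2}.$$
This ellipse does not depend on $A$.

As a specific case, let $A$ be any orthogonal matrix and $B=I$. Use $u=-gAx$ with $g=(\sqrt5-1)/2$. The identities $1-g=g^2$ and $1+g^4=3g^2$ give $T^*T=(1+g^{-2})N$. Hence $\gamma_C<1.91$. By Theorem 4(b), the convex program gives the optimal robust competitive ratio for actuator uncertainty up to $26\%$.

### B. A Plant with a Disconnected Set of Controllers

Let $p=(p_1,p_2)^\top$ be a unit vector with positive entries. Let $0<\epsilon<1$ and $\sigma:=\sqrt{1-\epsilon^2}$. With $\tilde u:=u+w$, consider the one-state plant
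$$\begin{aligned}
x_{t+1}&=(\tilde u_{1,t}+p_1d_{1,t})/p_2,\\
y_{1,t}&=(p_1\tilde u_{1,t}+d_{1,t})/p_2,\\
y_{2,t}&=(d_{2,t}-\sigma x_t-\epsilon p_2\tilde u_{2,t})/(\epsilon p_1),
\end{aligned} \tag{16}$$
with $e=(y,u)$ and $v=\rho u$. It has the form (14) with $e_1=y$.

**Theorem 5.** The plant (16) is matched, satisfies (A1) and (A2), and has $N=I$. For every $k>1$, there are $p$, $\epsilon$, $\rho\in(0,1)$ and $\gamma_J$ with $\rho\gamma_J=k$ such that $\mathcal Q(0,\gamma_J)$ is the union of two disjoint, nonempty open sets.

The proof is given in Appendix B. It constructs one controller certified by a large scaling and another certified by a small scaling. Causality rules out every scaling whose geometric mean takes a certain intermediate value.

A disconnected set is not the continuous image of a convex set. Thus no continuous reparameterization extends Theorem 4(a) to a larger constant. The masking gain of this example is at most $k$ by (15), so the constant in Theorem 1(b) is also sharp. The proof allows $\rho$ to be arbitrarily small. A bound on $\rho$ alone therefore cannot ensure convexity for all plants.

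## V. Conclusions

Under (A1)–(A3), robust regret synthesis with one full LTI block is convex at every level with masking gain at most one. Below this threshold, a change of scaling variable gives an exact LMI in the controller, the scaling and the regret level. For matched actuator uncertainty, the competitive ratio problem is convex when $\rho\gamma_J\le1$, and its feasible set can be disconnected at each larger value. It remains open whether a similar threshold exists for full-information measurements or for an uncertainty-dependent baseline. A numerical comparison with DK-iteration is also left for future work.

## Appendix

### A. Proof of Theorem 2

We first rewrite (10) so that the decision variables have constant coefficients. A solution can then be smoothed by convolution.

Write $\mathcal L=\mathcal L_0+\Phi^*\mathcal X\Phi$, where $\mathcal L_0:=\mathcal L(0,0,0)$ and
$$\mathcal X:=\operatorname{diag}\left(\begin{bmatrix}0&Q^*\\Q&0\end{bmatrix},\nu I,sI,-sI\right),\qquad\Phi:=\operatorname{diag}\left(T_{3d},T_{2e}^*,I,c^{-1/2}I,c^{1/2}I\right).$$
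By (A2), $\Phi$ has full row rank. The following matrices are therefore smooth, periodic functions of $\theta$:
$$\Upsilon:=\begin{bmatrix}\Phi^\dagger&I-\Phi^\dagger\Phi\end{bmatrix},\qquad H:=\Upsilon^*\mathcal L_0\Upsilon+\operatorname{diag}(0,\Phi^\dagger\Phi).$$
Note that $\Phi\Upsilon=[\,I\ \ 0\,]$. The quadratic form of $H+\operatorname{diag}(\mathcal X,0)$ at $(a,b)$ thus equals
$$\xi^*\mathcal L\xi+\|\Phi^\dagger\Phi b\|^2,\qquad\xi:=\Phi^\dagger a+(I-\Phi^\dagger\Phi)b.$$
The map $(a,b)\mapsto(\xi,\Phi^\dagger\Phi b)$ is injective, and its range contains every pair $(\xi,0)$. Hence
$$\mathcal L\succ0\iff H+\operatorname{diag}(\mathcal X,0)\succ0. \tag{17}$$

We use the Fejér–Korovkin kernel $\chi_n$ [19]. It is a nonnegative cosine polynomial of degree $n$ with mean one, and the mean of $\chi_n(\varphi)\cos\varphi$ is $\cos\frac\pi{n+2}$. Since $\varphi^2\le\frac{\pi^2}2(1-\cos\varphi)$ on $[-\pi,\pi]$, its second moment is at most $\pi^4/(4(n+2)^2)$. Its first moment is zero. Taylor's theorem gives
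$$\|\chi_n*H-H\|\le\varepsilon_n:=\frac{\pi^4}{8(n+2)^2}\max_\theta\|H''(\theta)\|, \tag{18}$$
where $*$ denotes normalized convolution on the circle.

By (5) and Theorem 1, (10) has a solution. Fix one, and let $\nu_0$ be its value of $\nu$. Choose $\lambda_0>0$ such that this solution satisfies $H+\operatorname{diag}(\mathcal X,0)\succeq\lambda_0I$. Let $n_0$ be the first index with $\varepsilon_{n_0}<\lambda_0$.

Take $n\ge n_0$, a number $\mu\in(\varepsilon_n/\lambda_0,1)$, and any solution $(Q,s,\nu)$ of (10). Form the convex combination that puts weight $\mu$ on the fixed solution. It satisfies (17) with margin at least $\mu\lambda_0>\varepsilon_n$.

Convolve this combination with $\chi_n$. The new Youla parameter is a real polynomial in $z^{-1}$ of degree at most $n$. The new scaling is a cosine polynomial of degree at most $n$ with values in $(0,1)$. Convolution with $\chi_n$ preserves matrix inequalities, so (18) shows that (17) still holds. Therefore
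$$\nu_n\le(1-\mu)\nu+\mu\nu_0\le\nu+\mu(\nu_0-1).$$
By Theorem 1, the infimum of $\nu$ is $\nu_*=1/(1-\alpha_*^2)\ge1$. Let $\nu\to\nu_*$ and $\mu\to\varepsilon_n/\lambda_0$ to obtain
$$0\le\alpha_n^2-\alpha_*^2=\frac1{\nu_*}-\frac1{\nu_n}\le\nu_n-\nu_*\le\frac{(\nu_0-1)\varepsilon_n}{\lambda_0}.$$
This proves the theorem with $C=\pi^4(\nu_0-1)\max_\theta\|H''\|/(8\lambda_0)$. ∎

### B. Proof of Theorem 5

In this appendix, transfer functions are written in the variable $\zeta=z^{-1}$. Stable systems are then analytic on the closed unit disk.

*Step 1: The plant.* Let $q:=(p_2,-p_1)^\top$ and $\iota:=(0,1)^\top$. Reorder the error as $e=(y_1,u_1,y_2,u_2)$, and define
$$S:=\begin{bmatrix}q^\top\\\sigma\zeta p^\top\end{bmatrix},\qquad\Xi:=\begin{bmatrix}S&\epsilon\,\iota p^\top\end{bmatrix},\qquad E:=-\begin{bmatrix}S\iota&\epsilon p_2\iota\end{bmatrix}.$$
Equation (16) is equivalent to $\Xi e=d+Ew$. The columns of $\Xi$ that multiply $u$ form $-E$. Those that multiply $y$ form
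$$\Xi_y=\begin{bmatrix}p_2&0\\\sigma\zeta p_1&\epsilon p_1\end{bmatrix},$$
which has a polynomial inverse. Thus $y=\Xi_y^{-1}(d+E\tilde u)$. The plant is stable and matched, and it satisfies (A2). Also $\Xi\Xi^*=I$ on the circle, so (2) gives $N=I$.

Use the Youla parameterization for stable plants, in which the nominal map from $d$ to $u$ is $Q\Xi_y^{-1}$. The nominal closed loops are then exactly the $T\in RH_\infty$ with $\Xi T=I$. Let $T_a$ and $T_b$ denote the first two and last two rows of $T$.

*Step 2: The scaled condition.* Here $M=\begin{bmatrix}L\\I\end{bmatrix}T\begin{bmatrix}E&I\end{bmatrix}$, where $Le=\rho u$. Let $\rho\gamma_J=k$, and define $t:=\tau\rho/\gamma_J$ and $\Lambda(t):=\operatorname{diag}(1,1+kt)$. Condition (4) at level $(0,\gamma_J)$ becomes
$$\left\|\begin{bmatrix}\Lambda(t)^{1/2}T_a\\\Lambda(t)^{1/2}T_b\end{bmatrix}\left(I+kt^{-1}EE^*\right)^{1/2}\right\|<\gamma_J. \tag{19}$$
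The identity $\Xi\Xi^*=I$ gives
$$I+kt^{-1}EE^*=S\Lambda(1/t)S^*+\epsilon^2(1+kp_2^2/t)\,\iota\iota^\top. \tag{20}$$
Define
$$f(t):=p^\top\Lambda(t)^{-1}p=p_1^2+\frac{p_2^2}{1+kt}.$$
Choose $1/k<p_1<1$. This is where $k>1$ is needed. Then
$$p_1-f(1)=\frac{(kp_1-1)(1-p_1)}{1+k}>0.$$
Moreover, $f(t)f(1/t)\to p_1^2$ as $t\to\infty$. We can therefore fix $t_0>1$ and $\beta$ such that
$$f(1)<\beta<\sqrt{f(t_0)f(1/t_0)}. \tag{21}$$
Set $\gamma_J:=1/(\beta\epsilon)$ and $\rho:=k\beta\epsilon$. The remaining steps hold for all sufficiently small $\epsilon$.

*Step 3: The constant scalings $t_0$ and $1/t_0$ are both feasible.* Let $t$ be either constant, and define
$$\ell:=\frac{\Lambda(t)^{-1}p}{f(t)},\qquad r:=\frac{\Lambda(1/t)^{-1}p}{f(1/t)},\qquad m:=q^\top r.$$
Then $p^\top\ell=p^\top r=1$ and $r=p+mq$. Take
$$T_a:=\begin{bmatrix}q-mp&0\end{bmatrix},\qquad T_b:=\epsilon^{-1}\ell\begin{bmatrix}\sigma m\zeta&1\end{bmatrix}.$$
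Direct multiplication gives $\Xi T=I$ and $\epsilon T_bS=\sigma\zeta\,\ell r^\top$. As $\epsilon\to0$, we have $\epsilon T_a\to0$, while $\epsilon T_b$ stays bounded. By (20), $\epsilon$ times the left side of (19) converges uniformly in $\theta$ to
$$\|\Lambda(t)^{1/2}\ell\|\,\|\Lambda(1/t)^{1/2}r\|=\frac1{\sqrt{f(t)f(1/t)}}<\frac1\beta.$$
Since $\epsilon\gamma_J=1/\beta$, condition (19) holds for small $\epsilon$.

*Step 4: No continuous scaling with $\int\log t\,d\theta=0$ is feasible.* Suppose such a $t$ satisfies (19) for some nominal closed loop $T$. Let $\psi_1,\psi_2$ be the bounded outer functions on the disk with $\psi_i(0)>0$ and boundary moduli
$$|\psi_1|^2=1+kt,\qquad|\psi_2|^2=1+k/t.$$
The function $x\mapsto\log(1+ke^x)$ is convex. Jensen's inequality therefore gives
$$\psi_i(0)^2=\exp\left(\frac1{2\pi}\int\log(1+kt^{\pm1})\,d\theta\right)\ge1+k.$$
Set $D_i:=\operatorname{diag}(1,\psi_i)$. Then $\|D_i(0)^{-1}p\|^2\le f(1)$.

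Define the bounded analytic functions $Y:=T_bS$ and $X:=D_1YD_2$. By (19) and (20), $\|X\|\le\gamma_J$ almost everywhere on the circle. Cauchy's estimate gives $\|X'(0)\|\le\gamma_J$.

The second row of $\Xi T=I$ at $\zeta=0$ reads $\epsilon p^\top T_b(0)=\iota^\top$. In addition, $S(0)p=0$, $\iota^\top S(0)=0$ and $S'(0)p=\sigma\iota$. It follows that
$$Y(0)p=0,\qquad p^\top Y(0)=0,\qquad p^\top Y'(0)p=\sigma/\epsilon.$$
The first two identities remove the terms containing $D_1'(0)$ and $D_2'(0)$ in the product rule. Hence
$$\frac\sigma\epsilon=\left(D_1(0)^{-1}p\right)^\top X'(0)\left(D_2(0)^{-1}p\right)\le\gamma_Jf(1).$$
This says $\sigma\beta\le f(1)$, which contradicts (21) for small $\epsilon$.

*Step 5: The separation.* Fix $Q\in\mathcal Q(0,\gamma_J)$. By Lemma 2, the continuous scalings $t$ that certify $Q$ form a nonempty set. This set is convex because (4) is affine in $\tau$. The functional $\int\log t\,d\theta$ is continuous on this set and never vanishes, by Step 4. Its sign therefore depends only on $Q$.

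A continuous scaling that certifies $Q$ also certifies all nearby parameters. The two signs thus split $\mathcal Q(0,\gamma_J)$ into disjoint open sets. Both are nonempty by Step 3. ∎
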